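# The Training Examples of a Support Vector Machine Do Not Reveal Its Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the error of a support vector machine can be estimated. For separable problems of dimension $d$, with $n\ge 3d\ln d$ training examples and $m\le n$ withheld examples, the minimax accuracy has order $\min\{d/n,\sqrt{d/(nm)}\}$. This is the accuracy obtained by ignoring the training examples. The error can be either exactly zero or of order $d/n$, according to a coin that is nearly independent of the training sample. Unlabeled working inputs remove the obstruction, on average over training set sizes.

**Keywords:** error bound, support vector machine, leave-one-out, minimax lower bound, transduction

## 1. Introduction

A hard-margin support vector machine (SVM) trained on $n$ separable examples has error $O(d/n)$. Here $d$ may be the dimension or the squared ratio of radius to margin (Vapnik, 1998; Bousquet et al., 2020; Hanneke and Kontorovich, 2026). The actual error is often much smaller, so many methods try to read it from the training examples. They include leave-one-out error, the span rule (Vapnik and Chapelle, 2000), the estimate of Jaakkola and Haussler (1999), and the $\xi\alpha$-estimator (Joachims, 2002). These methods are justified by averages over training sets, which do not say how close they come to the error of the classifier at hand.

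Bax and Callejas (2008) validate a classifier using two further sources of information: the training procedure and the inputs of unlabeled working examples. They propose basing such a bound for SVMs on Joachims's estimator, and they ask for efficient methods. This raises the question of whether the working inputs are needed. For nearest neighbor classifiers they are not, since leave-one-out error is accurate to $O(n^{-1/2})$ for every distribution (Rogers and Wagner, 1978).

This paper shows that SVMs are different. The results apply to every estimate, including estimates that know the training procedure and use unlimited computation.

- With $m$ withheld examples, the minimax accuracy has order $\min\{d/n,\sqrt{d/(nm)}\}$. Guessing zero achieves the first term, and the holdout error achieves the second.
- On some separable problem, any valid error bound is of order $d/n$ with probability near one, although the error is exactly zero with probability near one.
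- If the dimension is unrestricted and nothing is withheld, then accuracy $\eta$ requires $e^{\Omega(1/\eta)}$ training examples. If training also uses five virtual examples per example, then no estimate does appreciably better than guessing $1/2$.

As a complement, an efficient method uses $w\le n/\sqrt{d+1}$ working inputs to match the minimax accuracy of $w$ withheld labeled examples, up to a constant factor and on average over training set sizes.

The closest earlier result is by Gastpar et al. (2024). They show that procedures that learn linear functions over finite fields have errors that cannot be estimated. Our proof shares their idea that an interpolant can use up all the information in a sample, which is also the idea of polynomial secret sharing (Shamir, 1979). What is new is that an ordinary SVM, which imposes one inequality per example, can be made to do so even though the number of informative examples is random. Gärtner et al. (2012) built polyhedral constructions into SVMs for a different purpose, to lengthen regularization paths.

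Other negative results restrict the form of the bound (Nagarajan and Kolter, 2019; Grønlund et al., 2020; Bartlett and Long, 2021) or treat the training procedure as a black box (Luo and Barber, 2024). On the positive side, Campi and Garatti (2021) show that, under a nondegeneracy condition, the training sample reveals the probability of violating the margin. Our results concern how many of those violations are misclassifications.

Section 2 sets up notation. Section 3 constructs problems on which an SVM interpolates a hidden polynomial. Section 4 derives the limits on validation. Section 5 gives the method based on working inputs. Section 6 lists open questions.

## 2. Concepts and Notation

Examples $Z_s=(X_s,Y_s)\in\mathbb R^d\times\{-1,1\}$ are drawn i.i.d. from an unknown distribution. For a cost $C\in[1,\infty]$, the SVM trained on $Z_1,\dots,Z_t$ minimizes

$$\frac12\|u\|^2+C\sum_{s=1}^t\bigl(1-Y_s(\langle u,X_s\rangle+b)\bigr)_+ . \tag{1}$$

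The case $C=\infty$ is the *hard-margin* SVM, with $\infty\cdot0=0$. Call $Y(\langle u,X\rangle+b)$ the *margin* of an example and $(1-\text{margin})_+$ its *hinge*. The classifier is $g_t(x)=\operatorname{sign}(\langle u,x\rangle+b)$. Its *error* is

$$E_t=P\bigl(g_t(X)\ne Y\mid Z_1,\dots,Z_t\bigr).$$

An *estimate* is any function of the training examples and of $m\ge0$ independent *withheld examples*. It may be randomized, and we may assume its values lie in $[0,1]$.

Let $\mathcal P_d$ be the class of distributions for which $\|X\|\le2$ and $Y\langle u,X\rangle\ge1$ almost surely, for some $u$ with $4\|u\|^2\le d$. So both the dimension and the squared ratio of radius to margin are at most $d$.

For the hard-margin SVM on a separable distribution,

$$\mathbb E\,E_t\le\frac{d+1}{t+1}. \tag{2}$$

This is the classical leave-one-out bound (Vapnik, 1998). By Carathéodory's theorem, at most $d+1$ of $t+1$ examples need nonzero Lagrange multipliers, and deleting any other example leaves the classifier unchanged.

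## 3. A Machine That Interpolates

Section 3.1 hides a sign in a random polynomial. Section 3.2 turns the polynomial into examples. Section 3.3 shows that the sign decides whether the SVM is right. Section 3.4 defines the distribution.

Fix positive integers $K$ and $L$ and a number $\pi\in(0,1)$. Let $D=2K$ and $N=KL$. The construction has a parameter $\epsilon>0$, which is always taken sufficiently small. In Sections 3 and 4, constants in $O(\cdot)$ may depend on $K$, $L$, $\pi$, and the number of examples. They do not depend on $\epsilon$, on $C$, or on any random draw.

### 3.1 A Hidden Sign

Draw $\beta_0,\dots,\beta_{D-1}$ independently, with density $\pi$ on $[-1,0)$ and density $1-\pi$ on $[0,1]$. Define

$$p(x)=\sum_{k=0}^{D-1}\epsilon^{k+1}\beta_kx^k .$$

For $S\subseteq\{1,\dots,K\}$ with $|S|=j$, let $\Pi(x)=\prod_{i\in S}(x-i)^2$. Let $H$ be the remainder of $p$ on division by $\Pi$. Then $H$ is the unique polynomial of degree less than $2j$ with the same values and derivatives as $p$ on $S$. All coefficients of $p$ and $H$ are $O(\epsilon)$.

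**Lemma 3.1.1**

*Let $j<K$. For every $i\in\{1,\dots,K\}$,*

$$p(i)-H(i)=\epsilon^{2j+1}\,\Pi(i)\,\bigl(\beta_{2j}+O(\epsilon)\bigr). \tag{3}$$

*Also, the joint law of $(H,\beta_{2j})$ is within $O(\epsilon)$ in total variation of a product law with the same second marginal.*

**Proof of Lemma 3.1.1**

Divide each monomial $x^k$ by $\Pi$. The quotient is zero for $k<2j$ and one for $k=2j$. Higher monomials have coefficients $O(\epsilon^{2j+2})$ in $p$. This gives Equation (3).

For $k<2j$, the coefficient of $x^k$ in $H$ is $\epsilon^{k+1}(\beta_k+\Delta_k)$, where $\Delta_k=O(\epsilon)$ depends only on $\beta_{2j},\dots,\beta_{D-1}$. Condition on those variables. Removing the shifts $\Delta_k$ changes the law of $H$ by $O(\epsilon)$, because each $\beta_k$ has a fixed step function as its density. Without the shifts, $H$ is independent of $\beta_{2j}$. ∎

For example, if $S=\{1\}$, then $H$ is the tangent line to $p$ at $1$. Typically the graph of $p$ lies above this line at all of $2,\dots,K$ or below it at all of them. The line gives almost no indication of which.

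### 3.2 The Examples

There are $L$ *groups*, each with its own independent polynomial $p$ and with $K$ *cells* $i=1,\dots,K$. We omit the group index when discussing one group. Let $\lambda=\epsilon^D$.

A weight vector $u$ has $6N+2$ coordinates:

- two global coordinates $u_0$ and $u_1$;
- for each cell, a *register* $r_i=(r_{i0},r_{i1},r_{i2},r_{i3})$;
- for each group, $D$ coordinates, written as $\lambda^{2D-k}q_k$ for $0\le k<D$.

Let $q(x)=\sum_kq_kx^k$. The scaling makes higher coefficients of $q$ much more expensive in Equation (1) than lower ones. For each cell, define

$$v_i=\Bigl(1,\;p(i),\;p'(i),\;\sqrt{1-p(i)^2-p'(i)^2}\Bigr),\qquad\text{so that }\|v_i\|^2=2 .$$

Each example has the form $(X,Y)=(Yz,Y)$, so its margin is $\langle u,z\rangle+Yb$. The table specifies each vector $z$ by the linear function $\langle u,z\rangle$.

| vector $z$ | $\langle u,z\rangle$ |
|---|---|
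| the *anchor* | $u_0$ |
| the *balance* | $u_1/\sqrt{N+1}$ |
| the *probe* of cell $i$ | $\langle v_i,r_i\rangle+\lambda^{7D}\bigl(u_0\,p(i)-q(i)\bigr)$ |
| the four *walls* of cell $i$ | $u_0+\lambda^{2D+1}G$ |

For the four walls, $G$ ranges over

$$u_0-2r_{i0}\pm\bigl(q(i)-2r_{i1}\bigr)\qquad\text{and}\qquad u_0-2r_{i0}\pm\bigl(q'(i)-2r_{i2}\bigr).$$

Only the probes depend on $p$. As linear functions of $u$, both $q(i)$ and $q'(i)$ have norm $O(\lambda^{-2D})$. So every $z$ has norm at most $2$, and each wall is within $O(\lambda)$ of the anchor.

Call a cell *seen* if its probe occurs among the training examples. Informally, a probe writes $v_i/2$ into its register, and the walls then force $q$ to match $p$ and $p'$ at $i$. The walls of an unseen cell leave $q$ free.

### 3.3 The Trained Classifier

For each group, let $S$ be the set of seen cells, and define $j$ and $H$ as in Section 3.1. We first fix $b=0$ and leave out the balance.

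**Lemma 3.3.1**

*Suppose the training examples consist of anchors, probes, and walls. Suppose they include the anchor at least twice and all four walls of every seen cell. Let $u$ minimize Equation (1) with $b=0$. Then:*

1. *The minimum is at most $\frac12+\frac N4+O(\lambda)$.*
2. *The anchor, all walls, and the probes of seen cells have margin $1+O(\lambda)$.*
3. *The probe of an unseen cell has a margin that is a positive multiple of $\beta_{2j}+O(\epsilon)$.*

**Proof of Lemma 3.3.1**

*Step 1: a comparison point.* Let $r_i^\circ=v_i/2$ for seen cells and $r_i^\circ=0$ for unseen cells. Given any $u_0\ge1$, consider the choice

$$r_i=r_i^\circ,\qquad q=u_0H \tag{4}$$

for the coordinates of a group. Each seen probe has margin one. A wall of a seen cell has $G=(u_0-1)(1\pm p(i))$ or $G=(u_0-1)(1\pm p'(i))$. A wall of an unseen cell has $G=u_0(1\pm H(i))$ or $G=u_0(1\pm H'(i))$. All these values are nonnegative, so all hinges in the group vanish.

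Let $F$ denote the part of Equation (1) that comes from the coordinates and examples of the group. Since $H$ has degree less than $2j$, for bounded $u_0$ the choice in Equation (4) gives

$$F\le\frac j4+O\bigl(\lambda^{2(2D-2j+1)}\bigr). \tag{5}$$

The last term is $O(\lambda^{2D+2})$, because $2j\le D$. Use Equation (4) in every group with $u_0=1$. Then the minimum of Equation (1) is at most

$$\frac12+\sum_{\text{groups}}\frac j4+O(\lambda^{2D+2}). \tag{6}$$

This proves part 1 and shows that the minimizer has $\|u\|=O(1)$.

*Step 2: the minimizer has $u_0\ge1$.* For $C=\infty$ the anchor requires this. For finite $C$, suppose $u_0<1$ and increase $u_0$ slightly. Wall hinges do not increase. At least two anchor hinges decrease at rate one. Each probe hinge changes at rate at most $\lambda^{7D}$. So the objective changes at rate at most $1-2C+Ct\lambda^{7D}<0$, a contradiction.

*Step 3: each group is near the comparison point.* Once $u_0$ is fixed at its optimal value, the groups share no coordinates. So each group minimizes its own $F$, and Equation (5) holds at the minimizer.

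The second term in the margin of a probe is $O(\lambda^{5D})$. A hinge is at least half of one minus the margin. So for each seen cell,

$$\frac12\|r_i\|^2+\text{hinge of the probe}\;\ge\;\frac12\|r_i\|^2+\frac12\bigl(1-\langle v_i,r_i\rangle\bigr)-O(\lambda^{5D})\;=\;\frac14+\frac12\|r_i-r_i^\circ\|^2-O(\lambda^{5D}).$$

Define

$$\Phi=\frac12\sum_i\|r_i-r_i^\circ\|^2+\frac12\sum_k\lambda^{2(2D-k)}q_k^2+\sum_{\text{walls of seen cells}}\text{hinge}.$$

Since $C\ge1$,

$$F\ge\frac j4+\Phi-O(\lambda^{5D}). \tag{7}$$

Combine Equations (5) and (7), using $5D\ge4D+2$:

$$\Phi=O\bigl(\lambda^{2(2D-2j+1)}\bigr)=O(\lambda^{2D+2}).$$

The first of these two estimates gives

$$r_i=r_i^\circ+O(\lambda)\ \text{ for all }i,\qquad q_k=O(\lambda)\ \text{ for all }k\ge2j. \tag{8}$$

Sum Equation (7) over the groups and compare with Equation (6). This gives $u_0=1+O(\lambda^{2D+2})$. Part 2 follows from this and Equation (8).

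*Step 4: the machine interpolates.* For each wall of a seen cell,

$$1-u_0-\lambda^{2D+1}G\le\Phi,$$

so $G\ge-O(\lambda)$. By Equation (8), such a cell has

$$u_0-2r_{i0}=O(\lambda),\qquad 2r_{i1}=p(i)+O(\lambda),\qquad 2r_{i2}=p'(i)+O(\lambda).$$

Using both signs in $G$, we find that $q-H$ and its derivative are $O(\lambda)$ on $S$. The coefficients of $q-H$ of degree at least $2j$ are $O(\lambda)$ by Equation (8). A polynomial of degree less than $2j$ is a fixed linear function of its values and derivatives on $S$. So all coefficients of $q-H$ are $O(\lambda)$.

*Step 5: unseen cells.* Each wall of an unseen cell now has $G=1+O(\epsilon)>0$, so its margin is strictly greater than one. Near the minimizer, the objective therefore depends on $r_i$ only through $\frac12\|r_i\|^2$. So $r_i=0$ exactly, and the margin of the probe is

$$\lambda^{7D}\bigl(u_0\,p(i)-q(i)\bigr)=\lambda^{7D}\bigl(p(i)-H(i)+O(\lambda)\bigr).$$

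Here $j<K$, so $\lambda=\epsilon^D\le\epsilon^{2j+2}$. Also $\Pi(i)\ge1$. Equation (3) gives part 3. ∎

**Lemma 3.3.2**

*Add more than $N+1$ copies of the balance with each label to the training examples of Lemma 3.3.1, and let $b$ be free. Then Equation (1) has a unique minimizer. It has $b=0$, $u_1=\sqrt{N+1}$, and all other coordinates as in Lemma 3.3.1.*

**Proof of Lemma 3.3.2**

Let $\alpha_s\in[0,C]$ be Lagrange multipliers for the problem in Lemma 3.3.1. By complementary slackness, $\sum_s\alpha_s$ equals $\|u\|^2$ plus $C$ times the sum of the hinges. This is at most twice the minimum, so it is less than $N+1$.

Let $A=\sum_s\alpha_sY_s$. Spread a total multiplier $(N+1-A)/2$ evenly over the positive copies of the balance, and $(N+1+A)/2$ evenly over the negative copies. Each new multiplier lies strictly between $0$ and $1$. The new multipliers sum to $N+1$, so they give $u_1=\sqrt{N+1}$, and the balance has margin one when $b=0$. The sum of all multipliers times labels is now zero. So the optimality conditions for Equation (1) hold.

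The vector $u$ is unique by strict convexity. Every minimizer must give margin one to examples with multipliers in $(0,C)$, which forces $b=0$. ∎

### 3.4 The Distribution

Let $d\ge64$, $n\ge3d\ln d$, and $N\le d/8$. Pad the inputs with zeros to reach dimension $d$. First draw the polynomials. To draw an example, choose $Y$ uniformly, and independently choose $z$ as follows. Each probe has probability $1/(2n)$. Each wall has probability $1/(8N)$. The anchor and the balance share the rest equally.

This random distribution belongs to $\mathcal P_d$. Indeed, the vector with $u_0=1$, $u_1=\sqrt{N+1}$, $r_i=v_i/2$, and $q=p$ gives every example margin one. It has $4\|u\|^2=8+6N+O(\lambda)\le d$.

The *pattern* of a sample records the label of each example and which anchor, balance, probe, or wall it is. The pattern is independent of the polynomials. Call a training sample *full* if it contains every wall, and contains each of the anchor and the balance more than $d/2$ times with each label.

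Let $n\le t\le2n$. Some wall is missing with probability at most $4Ne^{-n/d}\le d^{-2}/2$. Each of the other four counts is binomial with mean at least $0.12n\ge1.49d$. By the Chernoff bound, each is at most $d/2$ with probability at most $e^{-d/6}$. Hence

$$P(\text{the sample is not full})\le d^{-2}. \tag{9}$$

Let $U_l$ be the number of unseen cells in group $l$. Then

$$\mathbb E\,U_l=K\Bigl(1-\frac1{2n}\Bigr)^t\ge\frac K3. \tag{10}$$

Let $B_l=1$ if $U_l\ge1$ and the coefficient $\beta_{2j}$ of group $l$ is negative. Otherwise let $B_l=0$. By Lemmas 3.3.1 and 3.3.2, for each full pattern, except with probability $O(\epsilon)$,

$$E_t=\frac1{2n}\sum_{l=1}^LU_lB_l. \tag{11}$$

Given the pattern, the training examples are functions of the remainders $H$. So by Lemma 3.1.1 they are nearly independent of the coins $B_l$.

## 4. Limits on Validation

Section 4.1 gives the minimax accuracy of estimates. Section 4.2 treats error bounds. Section 4.3 treats training with virtual examples.

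### 4.1 Estimates

Define

$$\rho=\min\Bigl\{\frac dn,\ \sqrt{\frac d{nm}}\Bigr\},$$

with $\rho=d/n$ for $m=0$.

**Theorem 4.1.1**

*Let $d\ge64$, $n\ge3d\ln d$, and $0\le m\le n$. There is a random distribution in $\mathcal P_d$ such that, for every $t\in[n,2n]$, every $C\in[1,\infty]$, and every estimate $\hat E$ based on the $t$ training examples and $m$ withheld examples,*

$$\mathbb E\,|\hat E-E_t|\ge\frac\rho{600}.$$

*In particular, each estimate has at least this expected deviation for some fixed distribution in $\mathcal P_d$.*

*Conversely, for $C=\infty$, either the constant zero or the error rate on the withheld examples has $\mathbb E\,|\hat E-E_t|\le2\rho$ for every distribution in $\mathcal P_d$.*

**Proof of Theorem 4.1.1**

For the converse, Equation (2) gives $\mathbb E\,E_t\le2d/n$. The error rate on the withheld examples has conditional mean $E_t$ and conditional variance at most $E_t/m$. So its expected deviation is at most $\sqrt{2d/(nm)}$.

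For the lower bound, use Section 3.4 with $\pi=1/2$ and

$$K=\min\bigl\{\lfloor d/8\rfloor,\lfloor n/m\rfloor\bigr\},\qquad L=\lfloor d/(8K)\rfloor,$$

where $n/0=\infty$. Then $d/16\le N\le d/8$ and $K\ge\frac19\min\{d,n/m\}$. So

$$\sqrt{NK}\ge\frac{n\rho}{12}. \tag{12}$$

Call a group *hidden* if none of its probes occurs among the withheld examples. This has probability at least $1-mK/(2n)\ge1/2$, independently of the training pattern. Let $V$ be the sum of $U_l$ over the hidden groups if the training sample is full, and zero otherwise. By Equations (9) and (10),

$$\mathbb E\,V\ge\frac N6-\frac N{d^2}\ge\frac N7. \tag{13}$$

Condition on the patterns of both samples, with the training sample full. Reveal the polynomials of the groups that are not hidden and the remainders $H$ of the hidden groups. These determine all observed examples.

Apply Lemma 3.1.1 to each hidden group with $U_l\ge1$. At a cost of $O(\epsilon)$ in total variation, the coins $B_l$ of these groups become independent fair coins, independent of everything revealed. By Equation (11), the error is then a known quantity plus

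$$\frac1{4n}\sum_{l\text{ hidden}}U_l\sigma_l,$$

where the $\sigma_l$ are independent uniform signs.

This sum is symmetric, so zero is the guess with the least expected deviation from it. Khintchine's inequality, in the form $\mathbb E|\sum a_l\sigma_l|\ge(\sum a_l^2/3)^{1/2}$, and the Cauchy–Schwarz inequality show that this deviation is at least $V/(4n\sqrt{3L})$. Average over the patterns, and use Equations (12) and (13):

$$\mathbb E\,|\hat E-E_t|\ge\frac{\sqrt{NK}}{28\sqrt3\,n}-O(\epsilon)\ge\frac\rho{582}-O(\epsilon).$$

Choose $\epsilon$ small enough for all $t\in[n,2n]$. ∎

For a statement free of dimension, take $m=0$ and $d=\lfloor n/(3\ln n)\rfloor$. Every estimate then has worst-case expected deviation $\Omega(1/\ln n)$. This holds even with $C=1$ and inputs of norm at most $2$.

### 4.2 Error Bounds

A valid bound must allow for the coin landing badly, even if it rarely does.

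**Theorem 4.2.1**

*Let $d\ge64$, $n\ge3d\ln d$, $t\in[n,2n]$, $C\in[1,\infty]$, and $\delta\in(0,1)$. Let $\hat B$ be any function of the training examples such that $P(E_t>\hat B)\le\delta$ for every distribution in $\mathcal P_d$. Then for some distribution in $\mathcal P_d$,*

$$P\Bigl(E_t=0\ \text{ and }\ \hat B\ge\frac d{72n}\Bigr)\ge1-2\sqrt\delta-\frac{450}d .$$

**Proof of Theorem 4.2.1**

Use Section 3.4 with $L=1$, $K=\lfloor d/8\rfloor\ge d/9$, and $\pi=\sqrt\delta$. The indicators of unseen cells are negatively correlated, so the variance of $U_1$ is at most its mean. By Equation (10) and Chebyshev's inequality,

$$P(U_1<K/4)\le48/K\le432/d .$$

Let $\mathcal A$ be the event that the sample is full, $U_1\ge K/4$, and $\hat B<d/(72n)$. This event is determined by the pattern and $H$. If $\mathcal A$ occurs and $B_1=1$, then Equation (11) gives $E_t\ge K/(8n)>\hat B$. So Lemma 3.1.1 and the validity of the bound imply

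$$\delta\ge\pi P(\mathcal A)-O(\epsilon).$$

Hence $P(\mathcal A)\le\sqrt\delta+O(\epsilon)$. Also $P(B_1=1)\le\sqrt\delta$.

Suppose the sample is full, $U_1\ge K/4$, $B_1=0$, Equation (11) holds, and $\mathcal A$ does not occur. Then the event in the theorem occurs. The excluded cases have total probability at most

$$d^{-2}+432/d+2\sqrt\delta+O(\epsilon).$$

For small $\epsilon$, this proves the inequality on average over the polynomial. So it holds for some fixed polynomial. ∎

### 4.3 Virtual Examples

The factor $\ln d$ is needed only so that the sample collects the walls. A common way to train an SVM is to add *virtual examples*, which are fixed transformations of the training examples (Schölkopf et al., 1996). Then each probe can bring its own walls.

**Theorem 4.3.1**

*Let $n\ge2$ and $\eta\in(0,1/2)$. There are a dimension, linear maps $A_1,\dots,A_5$, and a random distribution with the following property. Train an SVM with $b=0$ and any $C\in[1,\infty]$ on $n$ examples $(X_s,Y_s)$ together with all virtual examples $(A_cX_s,Y_s)$. Then every estimate based on the training examples has*

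$$\mathbb E\,|\hat E-E_n|\ge\frac12-\eta .$$

**Proof of Theorem 4.3.1**

Take $L=1$, $K\ge n/\eta$, and $\pi=1/2$. Draw $z$ uniformly from the $K$ probes and $Y$ uniformly from $\{-1,1\}$.

Let $A_1,\dots,A_4$ send the basis vector of coordinate $r_{i0}$ to the four walls of cell $i$, and let $A_5$ send it to the anchor. Let all five maps send the remaining basis vectors to zero. The probe of cell $i$ has entry one in coordinate $r_{i0}$ and zero in the other registers. So its five images are its walls and the anchor.

Lemma 3.3.1 now applies. Except with probability $O(\epsilon)$, the error is $B_1U_1/K$, and $U_1/K\ge1-\eta$. By Lemma 3.1.1, every estimate has expected deviation at least $(1-\eta)/2-O(\epsilon)$. Take $\epsilon$ small. ∎

## 5. Estimates Based on Working Inputs

Now suppose no examples are withheld, but the inputs of $w$ independent *working examples* are available. Section 5.1 gives an algorithm for this setting, and Section 5.2 bounds its deviation.

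The method combines known ideas. It scores earlier classifiers on later examples, as in progressive validation (Blum et al., 1999). It transfers the scores through agreement on unlabeled inputs (Bax, 1998; Kääriäinen, 2005). Its analysis uses the squared-distance potential of multicalibration (Hébert-Johnson et al., 2018), and it averages over sample sizes as the pinning lemma does (Montanari, 2008).

### 5.1 Algorithm

Consider any training procedure that does not use the working inputs. Let $g_s$ be its classifier for the first $s$ examples. Suppose $\mathbb E\,E_s\le\mu$ for $n\le s<2n$, where $1/n\le\mu\le1$.

In this section, $\langle f,h\rangle$ is the average of $fh$ over the working examples, and $\|\cdot\|$ is the corresponding norm. Let $h_s=(g_n-g_s)/2$. Given the first $s$ examples, the mean of $Yh_s(X)$ for a fresh example is $E_s-E_n$. The algorithm maintains real-valued assignments $a[j]$ to the unknown working labels.

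**Algorithm 5.1.1**

```
procedure estimate(Z_1, ..., Z_t, working inputs)    // n <= t < 2n
  train g_n, ..., g_t;
  a[0] := a[1] := values of g_n on the working inputs;
  J := floor((t - n) / w);

  for (j = 0 to J - 2)
    a[j+2] := a[j];
    for (s = n + j*w to n + (j+1)*w - 1)             // block j
      c := average of Y_i * h_s(X_i) over i = s+1, ..., s+w;
      a[j+2] += (c - <a[j], h_s>) * h_s / (w * (<h_s, h_s> + mu));
    end for
  end for

  base := error rate of g_n on examples n+1, ..., t; // 0 if t = n
  return base + <a[J], h_t>;
end procedure
```

The algorithm trains at most $n$ classifiers and does not search over assignments.

### 5.2 Accuracy

**Theorem 5.2.1**

*If $1\le w\le\sqrt{n/\mu}$, then the outputs $\hat E_t$ of Algorithm 5.1.1 satisfy*

$$\frac1n\sum_{t=n}^{2n-1}\mathbb E\,|\hat E_t-E_t|\le11\sqrt{\frac\mu w}.$$

**Proof of Theorem 5.2.1**

For the analysis, extend the sequence of examples, and apply the update to every block of $\{n,\dots,2n-1\}$. The last block may be partial. Let $y$ be the vector of true working labels, and let $c_s$ be the average computed for $s$. For $s$ in block $j$, define

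$$e_s=\langle y-a[j],h_s\rangle,\qquad \xi_s=c_s-\langle y,h_s\rangle,\qquad \nu_s=\|h_s\|^2+\mu .$$

Since $\|h_s\|^2\le\nu_s$,

$$\Bigl\|y-a[j]-\frac{e_s+\xi_s}{\nu_s}h_s\Bigr\|^2\le\|y-a[j]\|^2+\frac{\xi_s^2-e_s^2}{\nu_s}.$$

The assignment $a[j+2]$ is a convex combination of the points $a[j]+(e_s+\xi_s)h_s/\nu_s$, each with weight $1/w$, and of $a[j]$. So

$$\|y-a[j+2]\|^2\le\|y-a[j]\|^2+\frac1w\sum_{s\text{ in block }j}\frac{\xi_s^2-e_s^2}{\nu_s}.$$

Sum over the blocks. The even and odd blocks telescope separately, giving

$$\sum_s\frac{e_s^2}{\nu_s}\le2w\|y-g_n\|^2+\frac1\mu\sum_s\xi_s^2. \tag{14}$$

We have $\mathbb E\|y-g_n\|^2\le4\mu$. Two classifiers disagree only where one of them is wrong, so $\mathbb E\,h_s(X)^2\le2\mu$ and $\mathbb E\,\nu_s\le3\mu$. Given the first $s$ examples, $c_s$ and $\langle y,h_s\rangle$ are independent averages of $w$ copies of $Yh_s(X)$. So $\mathbb E\,\xi_s^2\le4\mu/w$. Substitute into Equation (14):

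$$\frac1n\sum_s\mathbb E\,\frac{e_s^2}{\nu_s}\le\frac{8w\mu}n+\frac4w\le\frac{12}w .$$

By the Cauchy–Schwarz inequality, the average of $\mathbb E|e_s|$ is at most $6\sqrt{\mu/w}$.

Finally, write

$$\hat E_t-E_t=(\text{base}-E_n)-e_t+\bigl(\langle y,h_t\rangle-(E_t-E_n)\bigr).$$

The last term has expected absolute value at most $\sqrt{2\mu/w}$. For the first term, the corresponding bound is $\mu$ if $t=n$ and $\sqrt{\mu/(t-n)}$ otherwise. Its average is at most $3\sqrt{\mu/n}\le3\sqrt{\mu/w}$, since $w\le n$. The three constants sum to less than $11$. ∎

For the hard-margin SVM on $\mathcal P_d$, Equation (2) allows $\mu=(d+1)/n$. Then $w=\lfloor n/\sqrt{d+1}\rfloor$ working inputs give average deviation $O(d^{3/4}/n)$. Without working inputs, Theorem 4.1.1 shows that the same average is $\Omega(d/n)$ for some distribution. For $d=\lfloor n/(3\ln n)\rfloor$, working inputs improve the accuracy from $\Omega(1/\ln n)$ to $O(n^{-1/4})$.

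## 6. Discussion

In the worst case, the training examples of an SVM do not improve the order of accuracy available from the classical bound and a holdout set, even when the training procedure is known. Working inputs do improve it. So for SVMs, the transductive setting of Bax and Callejas is strictly more informative for validation than the training sample alone.

The lower bounds use inputs specified to very high precision. They do not say that leave-one-out error is inaccurate on typical data. They show that any proof of better accuracy needs assumptions beyond separability, dimension, and margin.

Several questions remain open:

1. Can the condition $n\ge3d\ln d$ be weakened to $n\ge cd$? If so, the binary SVM has no uniformly consistent error estimate. We have proved this only with virtual examples. Without them, a consistent estimate with a logarithmic rate is not ruled out.
2. What is the minimax accuracy when inputs have few bits of precision, or for a fixed kernel on a space of fixed dimension?
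3. Theorem 5.2.1 averages over training set sizes. Does an efficient method achieve the same accuracy for SVMs at every size?
4. Is $d^{3/4}/n$ the best accuracy for SVMs when working inputs are plentiful?
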